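\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\Pb}{\operatorname{\bf P}}
\newcommand{\E}{\operatorname{\bf E}}
\newcommand{\Pt}{\widetilde{\bf P}}
\newcommand{\Et}{\widetilde{\bf E}}

\begin{document}
\title{A quadratic algorithm for\\ generalized Pig games with a fixed die}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every fixed die, we solve the generalized Pig game with target $N$ exactly in $O(N^2)$ arithmetic steps. The previous bound, due to Crocce and Mordecki, is $O(N^3\log N)$. In terms of the number $\mathbf{s}$ of states, the cost drops from $O(\mathbf{s}\log\mathbf{s})$ to $O(\mathbf{s}^{2/3})$. The algorithm returns the $N^2$ winning probabilities at the beginning of a turn, and a table from which an optimal action at any state is read in constant time. For this output the order $N^2$ is best possible. The analysis rests on a bound for the number of turn scores at which an optimal player rolls.
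\end{abstract}

\section{Introduction}

In the dice game Pig, two players race to $100$ points. On his turn a player throws a die repeatedly, adding the outcomes to a turn score. After each throw he may \emph{hold}, which banks the turn score and passes the die, or \emph{roll} again. A one wipes out the turn score and also passes the die. Piglet is the same game played with a coin: a head is worth one point and a tail ends the turn.

The \emph{generalized Pig game} (GPG) of Crocce and Mordecki \cite{cm} contains both. Its die shows $0,1,\dots,n$ with probabilities $p_0,\dots,p_n$, the face $0$ wipes out the turn score, and the target is $N$. A state records two banked scores and a turn score, so for a fixed die there are $\mathbf{s}=\Theta(N^3)$ states.

Roters \cite{roters} and Haigh and Roters \cite{hr} treated solitaire versions, and Neller and Presser \cite{np} computed optimal play for two players by value iteration. For related jeopardy games, Glenn, Fang and Kruskal \cite{gfk} combined backward induction with Newton's method. Crocce and Mordecki \cite{cm} split the Bellman equations of the GPG into one piecewise linear system in two unknowns for each pair of banked scores, and obtained an exact algorithm with $O(N^3\log N)$ steps. To our knowledge this is the best bound so far.

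The GPG is a turn-based stochastic game of the kind studied by Condon \cite{condon}. There are efficient methods for such games when they are almost acyclic \cite{acs}, and a quasipolynomial algorithm for the general decision problem with rational data was recently announced \cite{oa}. These methods work on the explicit game graph. Any method that inspects every state needs $\Omega(N^3)$ steps here.

We give an exact algorithm that takes $O(N^2)$ steps for every fixed die. It keeps the decoupling of \cite{cm} and adds two ingredients. First, all turns played against the same opposing score are instances of one stopping problem with a monotone parameter. One data structure therefore serves all of them, at a cost per turn that is logarithmic in the number of turn scores at which the player rolls. This already gives $O(N^2\log N)$. Second, we prove that the average of that logarithm is bounded independently of $N$. This is a statement about optimal play, and it takes most of the paper.

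Several tools are borrowed. A family of stopping problems can be described by one threshold per state: this is the idea of the Gittins index \cite{gittins} and of the universal exercise signal of Bank and F\"ollmer \cite{bf} (see \cite{ggk} for the computation on general chains). Search trees with deferred updates and exponential changes of measure are standard. The proof of Proposition \ref{p:growth} adapts the doubling of variables from the theory of viscosity solutions \cite{cil}.

Section \ref{s:model} sets up the model. Section \ref{s:main} contains the algorithm and its analysis. Section \ref{s:ex} follows the algorithm on Piglet, and Section \ref{s:concl} concludes.

\section{The mathematical model}\label{s:model}

We write $q=p_0$ and assume $0<q<1$, as the game is trivial otherwise. We may assume $p_n>0$. Sums over $k$ run from $1$ to $n$. The letters $c,C$ denote positive constants that depend only on the die and may change from line to line. Let $\rho\in(0,1)$ be the solution of
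\[
\sum_k p_k\rho^{-k}=1 .
\]

\subsection{States, values and Bellman equations}

At the state $(a,b,\tau)$ the player with the die needs $a\geq1$ points, his opponent needs $b\geq1$, and the turn score is $\tau$. Let $v(a,b,\tau)$ be the probability that the player with the die wins under optimal play. It does not depend on $N$. Put
\[
v(a,b)=v(a,b,0),\qquad u(a,b)=1-v(b,a).
\]
Thus $u(a,b)$ is the winning probability of a player who needs $a$ points and has just passed the die. For $a\le0$ and $b\ge1$ we set $u(a,b)=v(a,b)=v(a,b,\tau)=1$. With
\[
v_{roll}(a,b,\tau)=q\,u(a,b)+\sum_kp_k\,v(a,b,\tau+k),
\]
the Bellman equations for $a,b\ge1$ are
\begin{equation}\label{bellman}
v(a,b,\tau)=
\begin{cases}
v_{roll}(a,b,0),&\tau=0,\\
\max\{u(a-\tau,b),\,v_{roll}(a,b,\tau)\},&0<\tau<a,\\
1,&\tau\ge a.
\end{cases}
\end{equation}
Each turn banks points with probability at least $(1-q)^N$, so the game is transient. We use the standard facts on such games \cite[Chapter 4]{fv}: the values are the unique solution of \eqref{bellman}, they are the limit of value iteration, and choosing a maximizing action at each state is an optimal strategy.

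\subsection{Turns}

A \emph{rule} is a bounded stopping rule for one turn that rolls at least once. Let $S$ be the number of points it banks, so that $q\le\Pb(S=0)<1$. For $a,b\ge1$,
\begin{align}
v(a,b)&=\max_{\text{rules}}\E\,u(a-S,b),\label{max}\\
u(a,b)&=\min_{\text{rules}}\E\,[v(a,b-S);\,S<b].\label{min}
\end{align}
Rules that go on after reaching the target may be allowed, as they gain nothing. Iterating \eqref{max} and \eqref{min} from the function $\mathbf 1_{\{a\le0\}}$ shows that $u$ and $v$ are non-increasing in $a$ and non-decreasing in $b$. For $a,b\ge1$, \eqref{min} gives
\begin{equation}\label{uv}
u(a,b)\ge q\,v(a,b).
\end{equation}
Rolling until the target is reached shows that $v(a,b)>0$, so $0<u(a,b)<1$. The same rule then shows that the advantage of having the die,
\[
G(a,b)=v(a,b)-u(a,b)=v(a,b)+v(b,a)-1=G(b,a),
\]
is positive.

Under a second probability $\Pt$, consider a random walk from $0$ whose steps equal $k$ with probability $p_k\rho^{-k}$. Apply a rule to these steps and call $X$ the point where it stops. Comparing the probabilities of each path, we get
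\begin{equation}\label{tilt}
\E[f(S);\,S>0]=\Et[\rho^Xf(X)]
\end{equation}
for every function $f$. In particular $\Pb(S\ge t)\le\rho^t$ for every rule.

\subsection{Thresholds}

Fix $b$, and replace the value $u(a,b)$ of a lost turn by a real parameter $z$. Put $W_{i,b}(z)=1$ for $i\le0$ and, for $i\ge1$,
\begin{equation}\label{W}
F_{i,b}(z)=qz+\sum_kp_kW_{i-k,b}(z),\qquad
W_{i,b}(z)=\max\{u(i,b),F_{i,b}(z)\}.
\end{equation}
These functions do not involve $a$. By \eqref{bellman} and $G>0$,
\begin{equation}\label{vW}
v(a,b,\tau)=W_{a-\tau,b}(u(a,b)),\qquad v(a,b)=F_{a,b}(u(a,b)).
\end{equation}
By induction on $i$, each $F_{i,b}$ is convex and piecewise linear with slopes in $[q,1)$; compare \cite[Proposition 1]{cm}. Also by induction, $W_{i,b}(z)$ is non-decreasing in $z$ and, for $z\le1$, non-increasing in $i$.

Define the \emph{threshold} $\theta(i,b)$ as the unique real solution of $F_{i,b}(z)=u(i,b)$. The following strategy is then optimal:
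\begin{equation}\label{strategy}
\text{at }(a,b,\tau)\text{ with }\tau<a,\text{ roll if and only if }\theta(a-\tau,b)<u(a,b).
\end{equation}
We call it the \emph{optimal rule} of the turn $(a,b)$. An integer $i\in[1,a]$ is a \emph{roll position} of this turn if $\theta(i,b)<u(a,b)$. Since $G>0$, $a$ is always a roll position. Let $M(a,b)\le a$ be the number of roll positions.

When the turn $(a,b)$ is fixed we write $w_i=W_{i,b}(u(a,b))-u(a,b)$ for $i\le a$. This sequence is non-negative and non-increasing, and
\begin{equation}\label{w}
\begin{gathered}
w_i=\max\Big\{u(i,b)-u(a,b),\ \sum_kp_kw_{i-k}\Big\}\quad(1\le i\le a),\\
w_a=\sum_kp_kw_{a-k}=G(a,b).
\end{gathered}
\end{equation}
The roll positions are those where the second term of the maximum is strictly larger than the first.

\section{Main results}\label{s:main}

A \emph{step} is an arithmetic operation, a comparison or a memory access. As in \cite{cm}, the length of the numbers is not counted.

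\begin{theorem}\label{t:main}
There is a deterministic algorithm that computes exactly the values $v(a,b)$ and the thresholds $\theta(a,b)$ for all $1\le a,b\le N$. It thus gives the value of the GPG with target $N$ and, by \eqref{strategy}, an optimal strategy that is evaluated at any state in $O(1)$ steps. For every fixed die it takes
\[
O(N^2)=O(\mathbf{s}^{2/3})
\]
steps. For all dice it takes $O(n^3N^2\log(N+1))$ steps, with an absolute constant.
\end{theorem}

The first bound depends on the following property of optimal play.

\begin{theorem}\label{t:rolls}
For every die there is a constant $C$ with these properties.
\begin{enumerate}
\item[\rm(a)] If $a<b$, then $M(a,b)\le C+C\log\dfrac{b}{b-a}$.
\item[\rm(b)] If $a>b$, $R=\lceil a/b\rceil$ and $b\ge e^{CR}$, then $M(a,b)\le CR^5+C\log\dfrac{a}{a-b}$.
\end{enumerate}
\end{theorem}

We first present the algorithm and bound its cost in terms of $M$. To bound $M$, we use that $w_i$ drops by a fixed factor every $n$ roll positions. It is then enough to bound $w_a=G(a,b)$ from below (Section \ref{s:G}), and $w_i$ from above at roll positions (Sections \ref{s:one} and \ref{s:two}).

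\subsection{The algorithm}

As observed in \cite{cm}, the numbers $z=u(a,b)$ and $z'=u(b,a)$ solve
\begin{equation}\label{system}
z'=1-F_{a,b}(z),\qquad z=1-F_{b,a}(z').
\end{equation}
Instead of building these two functions for each pair, we update them.

For each $b$ we keep an ordered list $\mathcal L_b$. At \emph{stage} $a$, it consists of the pieces into which $(-\infty,u(a-1,b)]$ is cut by those thresholds $\theta(i,b)$, $i<a$, that lie in its interior. Pieces are open on the left and closed on the right. On each piece the vector
\[
\big(1,\ z,\ W_{a-1,b}(z),\dots,W_{a-n,b}(z)\big)
\]
is an affine function of $z$, and the list stores its coefficients. They determine $F_{a,b}$ on the piece. At stage $1$ there is one piece, with vector $(1,z,1,\dots,1)$.

\begin{algorithm}[ht]
\caption{Values and thresholds of the GPG.}\label{algo}
\begin{algorithmic}[1]
\For{$b$ from $1$ to $N$}
\For{$a$ from $1$ to $b$}
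\Repeat
\State Let $\ell,\ell'$ be the lines of $F_{a,b},F_{b,a}$ on the last pieces of $\mathcal L_b,\mathcal L_a$
\State Let $e,e'$ be the left endpoints of these pieces
\State Solve the linear system $z'=1-\ell(z)$, $z=1-\ell'(z')$
\State If $z\le e$, delete the last piece of $\mathcal L_b$
\State Otherwise, if $z'\le e'$, delete the last piece of $\mathcal L_a$
\Until{no piece was deleted}
\State Set $v(a,b)=1-z'$ and $v(b,a)=1-z$
\State \textsc{Advance}$(a,b)$ and, if $a\ne b$, \textsc{Advance}$(b,a)$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The procedure \textsc{Advance}$(a,b)$ takes $\mathcal L_b$ from stage $a$ to stage $a+1$:
\begin{enumerate}
\item[(i)] Shorten the last piece so that it ends at $u(a,b)$.
\item[(ii)] Find by binary search the piece where the increasing function $F_{a,b}$ takes the value $u(a,b)$, and compute $\theta(a,b)$. Cut there, unless this point is already an endpoint.
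\item[(iii)] In every vector drop $W_{a-n,b}$ and insert $W_{a,b}$. The latter equals $u(a,b)$ to the left of $\theta(a,b)$ and $F_{a,b}$ to the right.
\end{enumerate}

\begin{proposition}\label{p:algo}
Algorithm \ref{algo} is correct. It can be implemented in
\[
O\Big(n^3\sum_{a,b=1}^N\log\big(2+M(a,b)\big)\Big)
\]
steps, with an absolute constant.
\end{proposition}

\begin{proof}
Assume inductively that, when the pair $(a,b)$ is reached, $\mathcal L_b$ is at stage $a$ and $\mathcal L_a$ is at stage $b$. Put $z_*=u(a,b)$ and $z_*'=u(b,a)$. By monotonicity of $u$, these points are covered by the respective lists.

They remain covered after each deletion. Indeed, suppose that $z_*>e$. Then $\ell(z_*)=F_{a,b}(z_*)$, while $\ell'\le F_{b,a}$ by convexity. Hence the affine map $t\mapsto1-\ell'(1-\ell(t))$, whose slope is in $(0,1)$, is at least $z_*$ at $t=z_*$. Its fixed point $z$ then satisfies $z\ge z_*>e$, and the last piece of $\mathcal L_b$ is not deleted. The same argument applies to $\mathcal L_a$.

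When the loop ends, $z>e$ and $z'>e'$. Continue $F_{a,b}$ and $F_{b,a}$ to the right of the covered intervals by $\ell$ and $\ell'$. Both $(z,z')$ and $(z_*,z_*')$ solve \eqref{system} for these modified functions, which are contractions. So the two pairs coincide. The surviving cuts of $\mathcal L_b$ are exactly the earlier thresholds below $u(a,b)$, and $\theta(a,b)<u(a,b)$. Therefore \textsc{Advance}$(a,b)$ produces stage $a+1$, which has at most $M(a,b)+1$ pieces. The same holds for $(b,a)$.

Store each list at the leaves of a balanced search tree. Operation (iii) applies one linear map of $\mathbb R^{n+2}$ to a prefix of the list and another one to the remaining suffix. Let every node carry a pending matrix, to be applied to all the leaves below it. Before a node is traversed or rotated, its matrix is multiplied into those of its children and reset to the identity. With $k$ pieces, a prefix or suffix is a union of $O(\log(k+1))$ subtrees. Hence an insertion, a deletion, the access to a piece and operation (iii) each cost $O(n^3\log(k+1))$.

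For (ii), let every internal node also store its separating endpoint and the vector at that point. The maps act on this vector as on the leaves, and by continuity either map may be used at $\theta(a,b)$. The binary search is then a single descent, with the same cost.

Finally, charge each deletion that takes a list from $k$ to $k-1$ pieces to the latest insertion that took it from $k-1$ to $k$. The same charge pays for reading its new last piece; the last piece of the other list need not be read again. Each insertion is charged at most once. Each call \textsc{Advance}$(a,b)$ makes at most one insertion, with $k\le M(a,b)+1$, and it also pays for the first access to the list at the next stage. The bound follows.
\end{proof}

\subsection{The advantage of having the die}\label{s:G}

\begin{proposition}\label{p:ld}
If $a\ge b\ge1$, then $u(a,b)\le\exp(-c(a-b)^2/a)$.
\end{proposition}

\begin{proof}
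Let $\bar m=\sup\E S\in(0,\infty)$, the supremum being over all rules. Since $\Pb(S\ge t)\le\rho^t$, for small $\kappa,\lambda>0$ every rule satisfies
\[
\E e^{\kappa S}\le1+\kappa\bar m+C\kappa^2,\qquad
\E e^{-\lambda S}\le1-\lambda\E S+C\lambda^2 .
\]
Choose a rule whose score $S'$ has $\E S'\ge\bar m-\kappa$, and put $\lambda=\kappa+A\kappa^2$. If $A$ is a large constant and $\kappa$ is below a small constant, then $\E e^{\kappa S}\,\E e^{-\lambda S'}\le1$ for every rule $S$. The bound $e^{-\kappa a+\lambda b}$ holds for $\mathbf 1_{\{a\le0\}}$, and is therefore preserved by applying \eqref{max} and then \eqref{min}. In the limit,
\[
u(a,b)\le\exp\big(-\kappa(a-b)+A\kappa^2b\big).
\]
Take for $\kappa$ a small constant multiple of $(a-b)/a$.
\end{proof}

\begin{proposition}\label{p:G}
For all $a,b\ge1$,
\[
G(a,b)\ge\frac ca\,u(a,b)\log\frac1{u(a,b)}.
\]
In particular, $G(a,b)\ge c\,u(a,b)\,\big((a-b)/a\big)^2$ when $a>b$.
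\end{proposition}

\begin{proof}
We compare the game with the one in which the player needs $n$ points fewer. By \eqref{vW} and the monotonicity of $W$,
\begin{equation}\label{shift}
v(a,b,\tau+k)\le v(a-n,b,\tau)\qquad(1\le k\le n).
\end{equation}
With \eqref{w} this gives $G(a,b)\le(1-q)\big(v(a-n,b)-u(a,b)\big)$, whence
\begin{equation}\label{Gup}
q\,G(a,b)\le v(a-n,b)-v(a,b).
\end{equation}
Let $S$ attain the minimum in \eqref{min} at $(a-n,b)$; if $a\le n$, take any rule. For every $r\ge1$,
\begin{equation}\label{opp}
u(a-n,b)-r\,u(a,b)\ge\E\big[v(a-n,b-S)-r\,v(a,b-S);\,S<b\big].
\end{equation}
By \eqref{w} and the case $r=1$ of \eqref{opp},
\begin{equation}\label{Glow}
G(a,b)\ge p_n\big(u(a-n,b)-u(a,b)\big)\ge p_nq\big(v(a-n,b)-v(a,b)\big).
\end{equation}

Fix $r\ge1$, and call a pair $a,b\ge1$ \emph{flat} if $v(a-n,b)\le r\,v(a,b)$. We claim that every flat pair satisfies
\begin{equation}\label{flat}
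u(a,b)\ge r^{-\gamma a},\qquad\gamma=1+q^{-2}.
\end{equation}
We use induction on $a$. As $u$ is non-decreasing in $b$, we may assume that $b$ is minimal with $(a,b)$ flat. Put $\Delta(\tau)=v(a-n,b,\tau)-r\,v(a,b,\tau)$, so that $\Delta(0)\le0$. By minimality of $b$, the right side of \eqref{opp} is at least $\Delta(0)$. So, whenever $a-\tau$ is a roll position of $(a,b)$,
\[
\Delta(\tau)\ge q\Delta(0)+\sum_kp_k\Delta(\tau+k).
\]
If moreover $\Delta(\tau)\le\Delta(0)$, then $\Delta(\tau+k)\le\Delta(0)$ for some $k$. We thus find $0=\tau_0<\dots<\tau_t$, with increments at most $n$ and all $\Delta(\tau_i)\le0$, such that $a'=a-\tau_t$ is the first of the points $a-\tau_i$ that is not a roll position. Note that $1\le t\le\min\{a,\,a-a'\}$.

By \eqref{shift}, $v(a,b,\tau_{i+1})\le r\,v(a,b,\tau_i)$. By \eqref{Gup} and \eqref{uv},
\[
v(a,b)/u(a,b)\le1+(r-1)q^{-2}\le r^{\gamma-1}.
\]
Hence
\[
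u(a',b)=v(a,b,\tau_t)\le r^tv(a,b)\le r^{\gamma t}u(a,b).
\]
If $a'\le0$, this proves \eqref{flat}. Otherwise $\Delta(\tau_t)\le0$ gives $u(a'-n,b)\le r\,u(a',b)$. By \eqref{opp}, some pair $(a',b')$ with $b'\le b$ is then flat. So $u(a',b)\ge u(a',b')\ge r^{-\gamma a'}$, and \eqref{flat} follows again.

Now take $r=v(a-n,b)/v(a,b)$. By \eqref{flat}, $r-1\ge\log r\ge(\gamma a)^{-1}\log(1/u(a,b))$. Inserting this in \eqref{Glow} proves the first assertion. The second follows from Proposition \ref{p:ld}.
\end{proof}

\subsection{Turns against a fixed opposing score}\label{s:one}

In this subsection we omit the argument $b$ when it does not vary. Let $\sigma(j)=\Pb(S>0)=\Et\rho^X$ for the optimal rule of the turn $(j,b)$. For a function $f$ on the integers put $Df(i)=f(i)-\sum_kp_kf(i-k)$, and let
\[
\delta(i)=Du(i)/u(i).
\]
By Proposition \ref{p:ld} and \eqref{uv}, there is $b_0$ such that $u(n,b)=1-v(b,n)\ge1-q/2$ for all $b\ge b_0$.

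\begin{proposition}\label{p:D}
Let $b\ge b_0$.
\begin{enumerate}
\item[\rm(a)] $Du(i)\ge0$ for every integer $i$.
\item[\rm(b)] If $i$ is a roll position of the turn $(a,b)$, then $w_i\le u(i)$ and $Du(i)<u(a)$.
\item[\rm(c)] There is $\delta_0>0$, depending only on the die, such that $\delta(x)\le\delta_0$ implies
\[
x>n,\qquad\sigma(x-n)\le C\delta(x),\qquad G(x-n)\ge c\,u(x-n).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
First let $x>n$, with $b\ge1$ arbitrary, and consider the turn $(x,b)$. From position $x-k$ the player can follow the optimal rule of the turn $(x-k,b)$. Therefore
\[
w_{x-k}\ge G(x-k)+\sigma(x-k)\big(u(x-k)-u(x)\big).
\]
So all the terms of $DG(x)=\sum_kp_k\big(w_{x-k}-G(x-k)\big)$ are non-negative. Put $y=x-n$ and $d=u(y)-u(x)$. Keeping the term $k=n$, and using also $w_y\ge d$, we get
\begin{equation}\label{DG}
DG(x)\ge p_n\max\{\sigma(y)d,\ d-G(y)\}\ge0 .
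\end{equation}
If $S$ attains the minimum in \eqref{min} at $(x,b)$, then
\[
Du(x,b)\ge\E\big[Du(x,b-S)+DG(x,b-S);\,S<b\big].
\]
As $q\le\Pb(S=0)<1$, induction on $b$ gives
\begin{equation}\label{DuDG}
Du(x,b)\ge q\,DG(x,b)\ge0\qquad(x>n).
\end{equation}

Now let $b\ge b_0$. For $i\le n$ we have $Du(i)\ge q/2$, which completes (a).

For (b), part (a) and \eqref{w} give $w_i\le u(i)$ for all $i\le a$, by induction. At a roll position,
\[
u(i)-u(a)<\sum_kp_kw_{i-k}\le u(i)-Du(i).
\]

For (c), taking $\delta_0<q/2$ forces $x>n$. Since $Du(x)\ge u(x)-(1-q)u(y)=q\,u(y)-d$, we have $d\ge q\,u(y)/2$. By \eqref{DG} and \eqref{DuDG}, both $\sigma(y)d$ and $d-G(y)$ are at most $\delta(x)u(y)/(qp_n)$. The assertions follow for small $\delta_0$.
\end{proof}

By (b), $w_i<u(a)/\delta(i)$ at a roll position with $\delta(i)>0$. Our aim is therefore a lower bound for $\delta$. We normalize by putting
\[
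U(i)=\rho^{-i}u(i),\qquad
\mu(i)=\delta(i)U(i)=U(i)-\sum_kp_k\rho^{-k}U(i-k).
\]
For the rest of this subsection $b\ge b_0$, so that $\mu\ge0$.

From here to the end of Section \ref{s:two} we assume that $\gcd\{k\ge1:p_k>0\}=1$. Let $O_L$ be the amount by which the $\Pt$-walk exceeds $L$ when it first reaches $[L,\infty)$. Let $H(L)=\Pt(O_L=0)$ be the probability that it visits $L$. The sequence $(O_L)_{L\ge0}$ is an irreducible aperiodic Markov chain on $\{0,\dots,n-1\}$, so its law converges exponentially fast to a positive limit. In particular there are $c_1>0$ and $l_0$ such that $H(l)\ge c_1$ whenever $H(l)>0$, and $H(l)>0$ for all $l\ge l_0$.

Stopping the walk when it reaches $[j-x,\infty)$ gives, for $x\le j$,
\begin{equation}\label{renewal}
U(j)=\sum_{0\le l<j-x}H(l)\mu(j-l)+\Et\,U(x-O_{j-x}).
\end{equation}
As $u$ is non-increasing, $U(x-O_{j-x})\ge\rho^nU(x)$. Hence
\begin{equation}\label{quasi}
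U(j)\ge\rho^nU(x)\qquad\text{for all }x\le j.
\end{equation}
In turn this gives $U(x-O_{j-x})\le\rho^{-n}U(x)$. Subtracting two instances of \eqref{renewal}, we obtain for $j,j'\ge x$
\begin{equation}\label{mix}
U(j)-U(j')\le\sum_{0\le l<j-x}H(l)\mu(j-l)+Ce^{-c(\min\{j,j'\}-x)}U(x).
\end{equation}

The optimal rule at $y\ge1$ satisfies
\begin{equation}\label{markov}
\Pt(X\le l)\le\sigma(y)\rho^{-l}.
\end{equation}
If $l\ge l_0$ and this bound is less than $c_1$, then with positive probability the walk visits $l$ and the rule goes on. So $y-l$ is a roll position of the turn $(y,b)$. With Proposition \ref{p:D}(b) we obtain
\begin{equation}\label{long}
l\ge l_0,\quad\sigma(y)<c_1\rho^l
\quad\Longrightarrow\quad
y-l\ge1,\quad\mu(y-l)\le\rho^lU(y).
\end{equation}

Finally, for $j\ge1$ define
\[
\varphi(j)=1-\frac{G(j)}{u(j)}=2-\frac{v(j)}{u(j)} .
\]
By \eqref{max} and \eqref{tilt},
\begin{equation}\label{phi}
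\varphi(j)=\min_{\text{rules}}\Et\Big[\rho^X+1-\frac{U(j-X)}{U(j)}\Big].
\end{equation}
For the optimal rule, summing the expected decrements of $U$ along the walk turns this into
\begin{equation}\label{phi2}
\varphi(j)=\sigma(j)+\sum_{l\ge0}\Pt(\text{the walk visits }l,\ X>l)\,\frac{\mu(j-l)}{U(j)} .
\end{equation}
In particular $0<\sigma(j)\le\varphi(j)<1$. The next result sharpens \eqref{quasi} when $\varphi$ is small.

\begin{proposition}\label{p:osc}
If $b\ge b_0$ and $j'\ge j\ge1$, then
\[
\frac{U(j')}{U(j)}\ge1-C\varphi(j)\log\frac2{\varphi(j)} .
\]
\end{proposition}

\begin{proof}
Write $\varphi=\varphi(j)=\rho^\Lambda$. We may assume that $\varphi$ is smaller than a constant of our choice, since otherwise the right side is negative for large $C$. Dividing $U$ and $\mu$ by $U(j)$, we may also assume $U(j)=1$. Consider the statement
\begin{equation}\label{block}
H(l)\mu(j-l)\le A\varphi\quad(0\le l\le L),\qquad\Lambda-A\le L\le A\Lambda,
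\end{equation}
where $L$ is an integer and $A$ depends only on the die.

By \eqref{markov}, $\Pt(X\le l)\le c_1/2$ for $l\le\Lambda-C$. For such $l$ the probability in \eqref{phi2} is at least $H(l)/2$. So \eqref{block} holds for some $L$ and $A$.

We show that \eqref{block} implies the same statement with $L$ increased by at least $\Lambda/2$ and a larger constant. Below, $A_1,A_2,A_3$ depend only on $A$ and the die. Let $j-L\le x\le j-l_0$. By \eqref{renewal} and \eqref{quasi},
\[
U(x)\ge\rho^n(1-A\varphi L)\ge\rho^n/2
\]
for small $\varphi$. Also $\mu(x)\le A\varphi/c_1$. Thus Proposition \ref{p:D}(c) applies, and gives $x>n$ and $\sigma(x-n)\le A_1\varphi$. Put $m=\lfloor\Lambda\rfloor-A_2$, with the integer $A_2$ so large that $A_1\varphi<c_1\rho^m$ and $m+n+l_0\le L$. For small $\varphi$ we have $m\ge\max\{l_0,\Lambda/2\}$. By \eqref{long} and \eqref{quasi},
\[
\mu(x-n-m)\le\rho^mU(x-n)\le\rho^{m-n}\le A_3\varphi .
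\]
As $x$ varies, the points $x-n-m$ cover $[j-L-m,\,j-L]$. This proves \eqref{block} with $L+m$ in place of $L$.

After a number of repetitions that depends only on the die, $L$ is so large that $e^{-cL}\le\varphi$, with $c$ as in \eqref{mix}. Then \eqref{mix} with $x=j-L$, together with \eqref{quasi}, gives $1-U(j')\le C\varphi\Lambda$.
\end{proof}

\subsection{Varying the opposing score}\label{s:two}

We now show that $U$ increases by a definite amount over windows whose length depends only on a bound $R$ for the ratio $j/b$. For an integer $R\ge1$ put
\[
m=BR,\qquad\varepsilon=4\rho^m,\qquad K=m^5 .
\]
Here $B$ is a large integer that depends only on the die. In the proofs below the constants $c,C$ do not depend on $B$ or $R$, and inequalities are asserted for all sufficiently large $B$, uniformly in $R$.

\begin{proposition}\label{p:growth}
If $b\ge\varepsilon^{-3}$ and $1\le j\le Rb$, then
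\[
U(j+K,b)\ge(1+\varepsilon^2/4)\,U(j,b).
\]
\end{proposition}

\begin{proof}
For $j>-n$, $0\le l\le K$ and $b\ge1$ define
\[
\omega_l=1+\varepsilon^2-e^{-l/m^3},\qquad
h(j,b)=\exp\Big\{\varepsilon^2\Big(\frac{j+n}{4R}+2K-b\Big)\Big\},
\]
\[
Y(j,l,b)=\frac{u(j+l,b)}{\omega_l\rho^l\,u(j,b)}=\frac{U(j+l,b)}{\omega_lU(j,b)},\qquad
Z(j,l,b)=\frac{v(j+l,b)}{\omega_l\rho^l\,v(j,b)} .
\]
We claim that, for all these triples,
\begin{equation}\label{claim}
1-Y(j,l,b)\le h(j,b).
\end{equation}
This suffices. Under the hypotheses of the proposition, $h(j,b)\le e^{-\varepsilon^2b/2}\le\varepsilon^3$. Moreover $\omega_K\ge1+\varepsilon^2/2$, and $(1+\varepsilon^2/2)(1-\varepsilon^3)\ge1+\varepsilon^2/4$.

Suppose that \eqref{claim} fails at a triple with $j,b\le J$. Among the finitely many triples with $j,b\le J$, let $(j,l,b)$ maximize $(1-Y)/h$. Put $\eta=1-Y(j,l,b)$, so that $h(j,b)<\eta<1$.

Since $h(j,b)<1$, we have $b>2K\ge b_0$. Also $j\ge1$. Indeed, for $j\le0$ we have $Y(j,0,b)=\varepsilon^{-2}$, while for $l\ge1$ Proposition \ref{p:ld} and \eqref{uv} give
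\[
u(j+l,b)\ge1-v(b,K)\ge1-Ce^{-cK}\ge(1+\varepsilon^2)\rho\ge\omega_l\rho^l .
\]
In both cases $Y\ge1$, which is excluded.

\emph{The player's turn.} Let $0\le t<b$, and let $S$ be the score of the optimal rule at $(j,b-t)$. Using the same rule at $(j+l,b-t)$, we get from \eqref{max}
\[
Z(j,l,b-t)\ge\sum_sQ_t(s)\,Y(j-s,l,b-t),\qquad
Q_t(s)=\frac{\Pb(S=s)\,u(j-s,b-t)}{v(j,b-t)} .
\]
Here $Q_t$ is a probability distribution, and $j-s>-n$ on its support. By the choice of $(j,l,b)$,
\begin{equation}\label{mimic}
1-Z(j,l,b-t)\le\eta\,e^{\varepsilon^2t}\sum_sQ_t(s)\,e^{-\varepsilon^2s/(4R)}\le\eta\,e^{\varepsilon^2t}.
\end{equation}
For $t=0$ we prove the stronger inequality
\begin{equation}\label{gain}
1-Z(j,l,b)\le\eta\,(1-B\varepsilon^2/48).
\end{equation}
There are two cases, in which we omit the argument $b$.

\emph{Case 1: $\varphi(j)<\varepsilon$.} By \eqref{tilt}, \eqref{quasi} and \eqref{markov},
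\[
\sum_{s<m/2}Q_0(s)\le\frac{1+\Et[U(j-X)/U(j);\,X<m/2]}{2-\varphi(j)}
\le\frac{1+\varepsilon\rho^{-n-m/2}}{2-\varepsilon}\le\frac23 .
\]
For $s\ge m/2$ we have $e^{-\varepsilon^2s/(4R)}\le e^{-B\varepsilon^2/8}\le1-B\varepsilon^2/16$. So \eqref{gain} follows from the first inequality in \eqref{mimic}.

\emph{Case 2: $\varphi(j)\ge\varepsilon$.} Since $Y(j,l,b)<1$, we have $U(j+l)/U(j)<\omega_l$. This has two consequences. First, $\omega_l>\rho^n$ by \eqref{quasi}. As $\omega_{m+n}\le\varepsilon^2+(m+n)/m^3<\rho^n$, it follows that $l>m+n$. Second, by Proposition \ref{p:osc},
\begin{equation}\label{lsmall}
e^{-l/m^3}\le\varepsilon^2+C\varphi(j)\log(2/\varepsilon)\le Cm\,\varphi(j).
\end{equation}

At $j+l$, use the rule that holds as soon as the turn score is at least $m$. Then $m\le X<m+n<l$. Since $l$ minimizes $Y(j,\cdot,b)$,
\[
\frac{U(j+l-X)}{U(j+l)}\ge\frac{\omega_{l-X}}{\omega_l}
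=1-\frac{e^{-l/m^3}(e^{X/m^3}-1)}{\omega_l}\ge1-\frac{Ce^{-l/m^3}}{m^2}.
\]
By \eqref{phi} and \eqref{lsmall},
\[
\varphi(j+l)\le\frac\varepsilon4+\frac{C\varphi(j)}m\le\frac{\varphi(j)}2 .
\]
Therefore
\[
Z(j,l,b)=Y(j,l,b)\,\frac{2-\varphi(j+l)}{2-\varphi(j)}\ge Y(j,l,b)\,(1+\varepsilon/4).
\]
By \eqref{quasi}, $Y(j,l,b)\ge\rho^n/2$. So $1-Z(j,l,b)\le\eta-\rho^n\varepsilon/8$. This implies \eqref{gain}, because $\eta<1$ and $B\varepsilon\le4B\rho^B$ is small.

\emph{The opponent's turn.} Let $S$ attain the minimum in \eqref{min} at $(j+l,b)$. Using the same rule at $(j,b)$, we get
\[
Y(j,l,b)\ge\sum_{0\le t<b}P(t)\,Z(j,l,b-t),\qquad
P(t)=\frac{\Pb(S=t)\,v(j,b-t)}{\E[v(j,b-S);\,S<b]} .
\]
The denominator lies between $q\,v(j,b)$ and $v(j,b)$. So $P$ is a probability distribution with $P(0)\ge q$ and $P(t)\le\rho^t/q$. By \eqref{mimic} and \eqref{gain},
\[
\eta\le\eta\Big(\sum_tP(t)e^{\varepsilon^2t}-P(0)\frac{B\varepsilon^2}{48}\Big)
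\le\eta\Big(1+C\varepsilon^2-\frac{qB\varepsilon^2}{48}\Big)<\eta .
\]
This contradiction proves \eqref{claim}.
\end{proof}

\begin{proposition}\label{p:delta}
If $b\ge\varepsilon^{-3}$ and $x\le Rb$, then $\delta(x,b)\ge\rho^{4K}$.
\end{proposition}

\begin{proof}
Note that $b\ge b_0$, and suppose that $\delta(x)<\rho^{4K}$. By Proposition \ref{p:D}(c), the point $y=x-n\ge1$ satisfies $\sigma(y)\le C\rho^{4K}$ and $G(y)\ge c\,u(y)$. By \eqref{long}, $y-3K\ge1$ and
\[
\mu(y-l)\le\rho^lU(y)\qquad(K\le l\le3K).
\]
Put $j=y-2K$. For the optimal rule at $y$, \eqref{phi}, \eqref{quasi} and \eqref{markov} give
\[
c\le\frac{G(y)}{u(y)}\le\Et\,\frac{U(y-X)}{U(y)}
\le\rho^{-n}\Big(\Pt(X<2K)+\frac{U(j)}{U(y)}\Big)
\le C\rho^{2K}+\rho^{-n}\frac{U(j)}{U(y)} .
\]
Hence $U(y)\le CU(j)$. Now apply \eqref{mix} to the points $j+K$ and $j$, with base point $j-K$:
\[
U(j+K)-U(j)\le C\rho^KU(y)+Ce^{-cK}U(j-K)\le Ce^{-cK}U(j).
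\]
Since $K=m^5$ and $\varepsilon^2/4=4\rho^{2m}$, this contradicts Proposition \ref{p:growth}.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{t:rolls}]
Let $g=\gcd\{k\ge1:p_k>0\}$, and consider the die with all faces divided by $g$. Its values at $(\lceil a/g\rceil,\lceil b/g\rceil)$ are those of the original game at $(a,b)$. By \eqref{W} the same is true of $\delta$ and of the thresholds. So Proposition \ref{p:delta}, with $B$ now fixed, gives for every die
\begin{equation}\label{final}
\delta(x,b)\ge e^{-CR^5}\qquad\text{whenever }x\le Rb\text{ and }b\ge e^{CR}.
\end{equation}
Propositions \ref{p:G} and \ref{p:D} did not use the assumption $g=1$.

Let $i_1<\dots<i_M=a$ be the roll positions of the turn $(a,b)$. For $t>n$ we have $i_{t-n}\le i_t-n$. Since $w$ is non-increasing,
\[
w_{i_t}=\sum_kp_kw_{i_t-k}\le(1-q)\,w_{i_{t-n}} .
\]
Thus $G(a,b)=w_a\le(1-q)^{\lfloor(M-1)/n\rfloor}w_{i_1}$, that is,
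\begin{equation}\label{count}
M(a,b)\le C+C\log\frac{w_{i_1}}{G(a,b)} .
\end{equation}

If $a<b$, then $w_{i_1}\le1-u(a,b)=v(b,a)\le u(b,a)/q$. By Proposition \ref{p:G},
\[
G(a,b)=G(b,a)\ge c\,u(b,a)\big((b-a)/b\big)^2 .
\]
Now \eqref{count} gives (a).

Under the hypotheses of (b) we may assume $b\ge b_0$. Proposition \ref{p:D}(b) and \eqref{final} give $w_{i_1}\le u(i_1,b)\le e^{CR^5}u(a,b)$. With Proposition \ref{p:G} and \eqref{count}, this proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Correctness, and the bound valid for all dice, follow from Proposition \ref{p:algo} and $M(a,b)\le N$. It remains to prove that, for a fixed die,
\[
\sum_{a,b=1}^N\log\big(2+M(a,b)\big)=O(N^2).
\]

Theorem \ref{t:rolls} leaves out the pairs with $a=b$, and those with $a>b$ and $b<e^{C\lceil a/b\rceil}$. In the latter case either $b\le\sqrt N$, or $2N/b\ge\lceil a/b\rceil>(\log N)/(2C)$. Either way $b=O(N/\log N)$. So $O(N^2/\log N)$ pairs are left out, and each contributes at most $\log(N+2)$.

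Every other pair satisfies
\[
\log\big(2+M(a,b)\big)\le C+5\log\frac Nb+\log\frac N{|a-b|}.
\]
Since $\sum_{i=1}^N\log(N/i)\le N$, these pairs also contribute $O(N^2)$.
\end{proof}

\begin{remark}
Writing down the table of the $v(a,b)$ takes $N^2$ steps, so for a fixed die Theorem \ref{t:main} is optimal among algorithms that produce this table. We claim no lower bound for computing $v(N,N)$ alone.
\end{remark}

\begin{remark}
The values inside a turn are not tabulated. Once $u$ is known, \eqref{bellman} gives those of the turn $(a,b)$ in $O(na)$ steps. For a fixed die, the values of all the states can thus be listed in $O(\mathbf{s})$ steps.
\end{remark}

\begin{remark}
The number $\rho$ and the constants above appear only in the analysis. Algorithm \ref{algo} uses only comparisons and rational operations on $p_0,\dots,p_n$.
\end{remark}

\section{Example: the Piglet game}\label{s:ex}

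Here $n=1$ and $p_0=p_1=1/2$. Table \ref{table} shows the output for $N=3$. The values agree with those in \cite{cm}.

\begin{table}[ht]
\centering
\caption{Values $v(a,b)$ (left) and thresholds $\theta(a,b)$ (right) for Piglet.}\label{table}
\medskip
\begin{tabular}{c|ccc}
$b\backslash a$&1&2&3\\\hline
1&$2/3$&$2/5$&$2/9$\\
2&$4/5$&$4/7$&$4/11$\\
3&$8/9$&$8/11$&$6/11$
\end{tabular}
\qquad
\begin{tabular}{c|ccc}
$b\backslash a$&1&2&3\\\hline
1&$-1/3$&$-1/15$&$-1/63$\\
2&$1/5$&$5/21$&$9/77$\\
3&$5/9$&$49/99$&$3/11$
\end{tabular}
\end{table}

Consider the last pair, $a=b=3$. The list $\mathcal L_3$ ends at $u(2,3)=7/11$ and has three pieces, on which
\[
F_{3,3}(z)=
\begin{cases}
z/2+7/22,&z\le49/99,\\
3z/4+7/36,&49/99<z\le5/9,\\
7z/8+1/8,&5/9<z\le7/11.
\end{cases}
\]
The last piece gives $z=7/15\le5/9$ and is deleted. The next one gives $z=29/63\le49/99$ and is deleted too. The first gives $u(3,3)=5/11$, so the game has value $6/11$. Since $\theta(2,3)=49/99>5/11$, the first player holds after one head. For a larger target, the two deleted pieces would never be examined again.

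\section{Conclusions}\label{s:concl}

For a fixed die, the values at the beginning of all turns and a complete optimal strategy of the generalized Pig game can be found exactly in $O(N^2)$ arithmetic steps, although the game has $\Theta(N^3)$ states. This is a constant number of steps, on average, for each pair of banked scores. We leave open the bit complexity for rational dice, the best dependence on the die, and whether the single number $v(N,N)$ can be found in $o(N^2)$ steps.

\begin{thebibliography}{99}

\bibitem{acs} D. Auger, P. Coucheney and Y. Strozecki, Finding optimal strategies of almost acyclic simple stochastic games, Lecture Notes in Comput. Sci. \textbf{8402} (2014), 67--85.

\bibitem{bf} P. Bank and H. F\"ollmer, American options, multi-armed bandits, and optimal consumption plans: a unifying view, Lecture Notes in Math. \textbf{1814} (2003), 1--42.

\bibitem{condon} A. Condon, The complexity of stochastic games, \emph{Information and Computation} \textbf{96} (1992), 203--224.

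\bibitem{cil} M. G. Crandall, H. Ishii and P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations, \emph{Bull. Amer. Math. Soc.} \textbf{27} (1992), 1--67.

\bibitem{cm} F. Crocce and E. Mordecki, A non-iterative algorithm for generalized Pig games, arXiv:1808.06707 (2018).

\bibitem{fv} J. Filar and K. Vrieze, \emph{Competitive Markov Decision Processes}, Springer, New York, 1997.

\bibitem{ggk} N. Gast, B. Gaujal and K. Khun, Testing indexability and computing Whittle and Gittins index in subcubic time, arXiv:2203.05207 (2022).

\bibitem{gittins} J. C. Gittins, Bandit processes and dynamic allocation indices, \emph{J. Roy. Statist. Soc. Ser. B} \textbf{41} (1979), 148--164.

\bibitem{gfk} J. Glenn, H. Fang and C. P. Kruskal, A retrograde approximation algorithm for multi-player Can't Stop, in \emph{Computers and Games}, Springer, 2008, 252--263.

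\bibitem{hr} J. Haigh and M. Roters, Optimal strategy in a dice game, \emph{J. Appl. Probab.} \textbf{37} (2000), 1110--1116.

\bibitem{np} T. Neller and C. Presser, Optimal play of the dice game Pig, \emph{The UMAP Journal} \textbf{25} (2004), 25--47.

\bibitem{oa} OpenAI, Turn-based stochastic mean-payoff games in deterministic quasipolynomial time, preprint (2026), \texttt{github.com/openai/math}.

\bibitem{roters} M. Roters, Optimal stopping in a dice game, \emph{J. Appl. Probab.} \textbf{35} (1998), 229--235.

\end{thebibliography}
\end{document}
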